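# Maximum bias of iterative M-estimators for regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An M-estimator with a redescending score is defined in practice by the algorithm that selects its root. We find the maximum bias of the MM-estimator as it is usually computed, by iterated weighted least squares started at the S-estimator. The model is normal, with normal regressors and no intercept, and the losses belong to a class that contains the bisquare. For each contamination fraction below the breakdown point, the maximum bias equals $\max(B_0,B_1)$ once the number of regressors is large enough. Here $B_0$ is the maximum bias of the S-estimator and $B_1$ is the Berrendero–Mendes–Tyler bound for the absolute minimum. When $B_1>B_0$, the local solution is therefore exactly as biased, in the worst case, as the absolute minimum. For the bisquare with the usual constants, three regressors suffice under an explicit condition on the contamination fraction. We also show that Newton–Raphson from the same start has infinite maximum bias.

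**1. Introduction.** Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. observations from a linear model with regressors in $\mathbb R^p$. Given a scale $s$, an M-estimator of the coefficients is a solution $\beta$ of

$$\sum_{i=1}^n\psi\big((y_i-x_i^\top\beta)/s\big)\,x_i=0. \tag{1.1}$$

When $\psi$ vanishes outside a compact interval, (1.1) can have many solutions. In the location model, Klein and Yohai (1979) removed this ambiguity by making the algorithm part of the definition of the estimator. The regression form of their procedures is

$$\beta^{(j+1)}=\beta^{(j)}+s\Big[\sum_{i=1}^n r(u_{ij})x_ix_i^\top\Big]^{-1}\sum_{i=1}^n\psi(u_{ij})x_i,\qquad u_{ij}=\frac{y_i-x_i^\top\beta^{(j)}}{s}. \tag{1.2}$$

The main cases are:

(i) Newton–Raphson, $r=\psi'$;

(ii) iterated weighted least squares, $r(u)=\psi(u)/u$;

(iii) iterated winsorization, $r$ constant.

They proved that at the model, given a consistent start and a contraction condition, all these estimators have the same normal limit. This leaves the question of how robust the selected root is when the model is contaminated.

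The most important instance is the MM-estimator of Yohai (1987). Take two bounded losses $\rho_1\le\rho_0$ and a constant $b$, and let $s(\beta)$ solve

$$\frac1n\sum_{i=1}^n\rho_0\big((y_i-x_i^\top\beta)/s(\beta)\big)=b. \tag{1.3}$$

The S-estimator $\beta^{(0)}$ of Rousseeuw and Yohai (1984) minimizes $s(\beta)$. One fixes $s=s(\beta^{(0)})$ and runs procedure (ii) from $\beta^{(0)}$ with $\psi=\rho_1'$. This decreases $\sum\rho_1((y_i-x_i^\top\beta)/s)$, but need not reach its absolute minimum. Yohai showed that the decrease is enough to preserve the breakdown point.

The maximum bias, which is the finer measure, has been studied for absolute minima. Martin, Yohai and Zamar (1989) found the maximum bias $B_0$ of the S-estimator, and Berrendero and Zamar (2001) treated more general designs. For the absolute minimum in the MM problem, Berrendero, Mendes and Tyler (2007) obtained a lower bound $B_1$, which is exact over a range of contamination fractions. There are also results for a fixed number of steps (Rousseeuw and Croux (1994), Simpson and Yohai (1998)). We know of no exact result for the iteration run to convergence. It is natural to expect that a root reached from the S-estimator is better than the absolute minimum, and Maronna, Martin and Yohai (2006, Chapter 5) report a smaller bias for it.

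In Theorem 2.1 we show that this advantage does not survive arbitrary contamination. At the normal model without intercept, and under assumptions A.1 to A.4 below, the computed estimator has maximum bias exactly $\max(B_0,B_1)$ for all sufficiently large $p$.

Theorem 2.2 concerns bisquare losses whose tuning constants have ratio at least 3, under the condition (2.4). It shows that $p\ge3$ suffices. It also gives a number $B_*>B_0$ below which no rule for choosing a root can bring the maximum bias, for any $p$. For the usual constants $b=1/2$, $c_0=1.548$, $c_1=4.685$, numerical evaluation of the one-dimensional integrals in (2.1)–(2.3) gives:

| contamination fraction $\varepsilon$ | 0.05 | 0.10 | 0.20 | 0.25 |
|---|---|---|---|---|
| S-estimator, $B_0$ | 0.56 | 0.88 | 1.65 | 2.23 |
| lower bound for any choice of root, $B_*$ | 0.68 | 1.05 | 1.81 | 2.29 |
| computed MM-estimator for $p\ge3$, $B_1$ | 0.78 | 1.25 | 2.42 | 3.34 |
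| left side of (2.4), required to be $\le0.8$ | 0.55 | 0.58 | 0.69 | 0.79 |

In Theorem 2.3 the scale is fixed and $p\ge2$. Even the iteration started at the true parameter then has the maximum bias of the absolute minimum. In Theorem 2.4 we show that Newton–Raphson, started at the S-estimator, can be sent to any point by any positive fraction of contamination. The risk of Newton steps with a redescending score was noted, for one-step estimators, by Simpson, Ruppert and Carroll (1992).

The main tool is Lemma 2.3: an arbitrarily small mass of leverage points can make weighted least squares follow any path along which the objective decreases. A point with zero residual and very high leverage changes the matrix in (1.2) for one step and is rejected afterwards. The change required is given by the secant equation of quasi-Newton methods (Dennis and Moré (1977)). It then remains to build a contamination that opens a descending path to distance nearly $B_1$ without attracting the S-estimator.

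We do not determine the smallest dimension in which Theorem 2.1(ii) holds, or the exact maximum bias of procedure (iii).

**2.** Let $F$ be the standard normal distribution of $(x,y)$ on $\mathbb R^{p+1}$. By equivariance it represents any normal linear model with centered normal regressors. The true coefficient is $0$, so the bias of an estimator is its norm. We regard the estimators as functionals of

$$G=(1-\varepsilon)F+\varepsilon H,$$

where $H$ is any distribution with $\int|x|^2dH<\infty$. We use the following assumptions, in which $i=0,1$.

A.1 – $\rho_i$ is even and continuously differentiable, $\rho_i(0)=0$, $\rho_i(u)=1$ for $|u|\ge c_i$, and $\psi_i=\rho_i'$ is positive on $(0,c_i)$. Also $c_0<c_1$.

A.2 – $w_i(u)=\psi_i(u)/u$ has a finite limit $w_i(0)$ at $0$ and is nonincreasing on $[0,\infty)$. Outside a finite set, $\psi_1'$ exists and is continuous and bounded.

A.3 – There is $u_*>0$ such that $\psi_0\ge\psi_1$ on $(0,u_*)$ and $\psi_0\le\psi_1$ on $(u_*,\infty)$.

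A.4 – $0<\varepsilon<\min(b,1-b)$.

A.1 and A.3 imply $\rho_1\le\rho_0$. The bisquare losses $\rho_i(u)=1-(1-u^2/c_i^2)_+^3$ satisfy A.1 to A.3, since $\psi_0/\psi_1$ decreases on $(0,c_0)$. We write $\psi=\psi_1$ and $w=w_1$.

Let $Z$ be standard normal and $g_i(a)=E\rho_i(aZ)$. For $q\ge0$ put

$$f_{i,s}(q)=\frac{1-\varepsilon}{\varepsilon}\Big[g_i\big(\sqrt{1+q}/s\big)-g_i(1/s)\Big]. \tag{2.1}$$

Thus $\varepsilon f_{i,s}(|\beta|^2)$ is the increase in the loss of the good data when one moves from $0$ to $\beta$. Define $s_+$ by

$$(1-\varepsilon)g_0(1/s_+)+\varepsilon=b, \tag{2.2}$$

and write $f_i=f_{i,s_+}$. Since $f_1(\infty)\ge f_0(\infty)=(1-b)/\varepsilon>1$, we may define $B_0,B_1>0$ by

$$f_0(B_0^2)=1,\qquad f_1(B_1^2)=1. \tag{2.3}$$

These are the quantities named in the introduction.

Let $B(\varepsilon,p)$ be the supremum of $\limsup_j|\beta^{(j)}|$ over all $H$ and all S-estimates $\beta^{(0)}$, where the iteration is weighted least squares with $s=s(\beta^{(0)})$.

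We say that a number $B$ is *stably exceeded* if there are an $H$ with bounded support and a point $\beta^*$, $|\beta^*|>B$, with two properties:

- Under $G$ the iteration reaches $\beta^*$ in finitely many steps, and $\beta^*$ is a strict local minimum of the objective.
- For i.i.d. samples from $G$, almost surely, the sample iteration converges for all large $n$ and its limit tends to $\beta^*$.

**Theorem 2.1.** *Assume A.1 to A.4. Then*

(i) $B_0\le B(\varepsilon,p)\le\max(B_0,B_1)$ *for every* $p\ge1$.

(ii) *There is $p_0$, depending on $\rho_0,\rho_1,b$ and $\varepsilon$, such that*

$$B(\varepsilon,p)=\max(B_0,B_1)\qquad\text{for all }p\ge p_0 .$$

*If $B_1>B_0$ and $p\ge p_0$, every $B<B_1$ is stably exceeded.*

**Theorem 2.2.** *Let $\rho_0,\rho_1$ be bisquare losses with $c_1\ge3c_0$. Assume A.4 and*

$$f_1'(0)\,B_0^2\le0.8. \tag{2.4}$$

*Put $B_*=\big(54/(65f_1'(0))\big)^{1/2}$. Then $B_1>B_0$ and $B_*>B_0$, and*

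(i) *Theorem 2.1(ii) holds with* $p_0=3$.

(ii) *For every $p\ge1$ and $B<B_*$ there is $H$ such that every solution of the functional form of (1.1), with the S-scale, has norm larger than* $B$.

**Theorem 2.3.** *Assume A.1, A.2, $0<\varepsilon<1$ and $p\ge2$. Run weighted least squares with a fixed scale $s$ from the true parameter. Its maximum bias is the solution $B$ of $f_{1,s}(B^2)=1$, and is infinite if there is no solution.*

This is also the maximum bias of the absolute minimum with that fixed scale (see Martin, Yohai and Zamar (1989)).

**Theorem 2.4.** *Assume A.1 to A.4. For every $p\ge1$ and $\beta^*\ne0$ there is $H$ such that the S-estimate is $0$, while Newton–Raphson, started there with the S-scale, moves to $\beta^*$ and stays there.*

We introduce some notation for the proofs. Once $s$ is fixed, we identify a point $(x,y)$ with its standardized residual, the affine function

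$$u(\beta)=(y-x^\top\beta)/s=u(0)-\xi^\top\beta,\qquad \xi=x/s .$$

For a finite measure $G$ with $\int|x|^2dG<\infty$, put

$$L(\beta)=\int\rho_1(u(\beta))\,dG,\qquad \Psi(\beta)=\int\psi(u(\beta))\,\xi\,dG,\qquad A(\beta)=\int w(u(\beta))\,\xi\xi^\top dG .$$

Then $\Psi=-\nabla L$, and the weighted least squares step is $\beta\mapsto\beta+A(\beta)^{-1}\Psi(\beta)$. Points with a constant residual have $\xi=0$ and do not affect the step.

The coordinates of $\beta$ are $\beta_1,\dots,\beta_p$, and $e_1,\dots,e_p$ is the standard basis. A path $\Gamma:[0,1]\to\mathbb R^p$ is *descending* for $L$ if it is piecewise $C^1$ and all one-sided derivatives of $L\circ\Gamma$ are negative.

**Lemma 2.1.** (a) *Under A.1 and A.2, $f_{i,s}$ is concave and has a positive continuous derivative on $[0,\infty)$. If A.4 also holds, $f_{i,s}/f_i\to1$ uniformly on $(0,\infty)$ as $s\to s_+$.*

(b) *Under A.1 to A.4, if $f_0'-f_1'$ is nonpositive at some $q$, it is negative at every larger $q$.*

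*Proof.* (a) With $a=\sqrt{1+q}/s$,

$$f_{i,s}'(q)=\frac{1-\varepsilon}{2\varepsilon s^2}\,E\big[Z^2w_i(aZ)\big].$$

This is positive, nonincreasing in $q$, and continuous in $(q,s)$. The convergence of the ratio on $(0,1]$ follows. On $[1,\infty)$ it follows from the uniform convergence of $f_{i,s}$ to $f_i$.

(b) The sign of $f_0'-f_1'$ is that of

$$\int_0^\infty u\,[\psi_0(u)-\psi_1(u)]\exp\{(u_*^2-u^2)/2a^2\}\,du .$$

By A.3 this integral is strictly decreasing in $a$. ∎

The next lemma is the classical descent property (Huber (1981, Section 7.8)).

**Lemma 2.2.** *Assume A.1 and A.2. For weighted least squares, $L\le L(\beta^{(j)})$ on the segment from $\beta^{(j)}$ to $\beta^{(j+1)}$, and $\Psi(\beta^{(j)})\to0$.*

*Proof.* Since $\rho_1(\sqrt{\cdot}\,)$ is concave,

$$L(\beta+\delta)\le L(\beta)-\Psi(\beta)^\top\delta+\tfrac12\delta^\top A(\beta)\delta .$$

Take $\delta=\tau A^{-1}\Psi$ with $0\le\tau\le1$ to get the first claim. A full step lowers $L$ by at least $\Psi^\top A^{-1}\Psi/2$. As $L\ge0$ and $A$ is bounded, the second claim follows. ∎

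**Lemma 2.3.** *Assume A.1 and A.2, fix $s$ and $G$, and let $\Gamma$ be descending for $L$. There are $N$ and $r_0>0$ with the following property. For every small enough $\mu>0$, one can add mass $\mu$ to $G$ at each of $p(N+1)$ points so that:*

(i) *weighted least squares goes from $\Gamma(0)$ to $\Gamma(1)$ in $N$ steps;*

(ii) *$\Gamma(1)$ is a fixed point, and the new objective is strictly convex near it;*

(iii) *$p$ of the new points have $u(\Gamma(0))=0$, and the others have $|u(\beta)|>c_1$ whenever $|\beta-\Gamma(0)|\le r_0$.*

*Proof.* Take a partition $0=\tau_0<\dots<\tau_N=1$ that contains the corners of $\Gamma$. Put $\beta^{(k)}=\Gamma(\tau_k)$. These points are distinct, because $L\circ\Gamma$ is strictly decreasing. For $k<N$ put

$$\delta_k=\beta^{(k+1)}-\beta^{(k)},\qquad z_k=\Psi(\beta^{(k)})-A(\beta^{(k)})\delta_k .$$

With $\Delta_k=\tau_{k+1}-\tau_k$ we have, uniformly in $k$,

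$$z_k^\top\delta_k=-(L\circ\Gamma)'(\tau_k+)\,\Delta_k+o(\Delta_k).$$

Fix a partition so fine that all these numbers are positive. Then

$$S_k=\frac{z_kz_k^\top}{z_k^\top\delta_k}+I-\frac{\delta_k\delta_k^\top}{|\delta_k|^2}$$

is positive definite and $S_k\delta_k=z_k$. Hence

$$[A(\beta^{(k)})+S_k]\,\delta_k=\Psi(\beta^{(k)}). \tag{2.5}$$

For $k<N$ write $S_k=\sum_{l=1}^pa_{kl}a_{kl}^\top$, where the $a_{kl}$ are the images under $S_k^{1/2}$ of an orthonormal basis. Since $\Gamma$ is descending, $\Psi(\beta^{(N)})\neq0$, so there is a basis $a_{N1},\dots,a_{Np}$ with sum $-\Psi(\beta^{(N)})$. Choosing these bases generically, we obtain

$$a_{kl}^\top(\beta^{(j)}-\beta^{(k)})\ne0\qquad\text{for all }l\text{ and all }j\ne k. \tag{2.6}$$

Choose $u_1\in(0,c_1)$ near which $\psi'$ is continuous and positive. The new points are

$$u_{kl}(\beta)=\frac{a_{kl}^\top(\beta^{(k)}-\beta)}{\sqrt{\mu\,w(0)}}\quad(k<N),\qquad u_{Nl}(\beta)=u_1+\frac{a_{Nl}^\top(\beta^{(N)}-\beta)}{\mu\,\psi(u_1)} . \tag{2.7}$$

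By (2.6), for small $\mu$ we have $|u_{kl}|>c_1$ on a fixed neighborhood of each $\beta^{(j)}$, $j\ne k$. This gives (iii). It also shows that at $\beta^{(k)}$ only the new points with index $k$ have positive weight.

For $k<N$ these points have residual zero at $\beta^{(k)}$. They leave $\Psi$ unchanged and add $S_k$ to $A$, so (2.5) gives (i).

At $\beta^{(N)}$ the points $u_{Nl}$ cancel $\Psi$ and make $A$ positive definite. Near $\beta^{(N)}$ their contribution to the Hessian of the objective is at least $(c/\mu)I$, with $c>0$ independent of $\mu$. The gradient of the rest of the objective is Lipschitz, with a constant independent of $\mu$. This gives (ii). ∎

**Lemma 2.4.** *Assume A.1, A.2 and $p\ge2$, and put $f=f_{1,s}$. Let $\varphi$ be a $C^1$ function that does not depend on $\beta_p$, with $\varphi(0)=0$ and $\sup\varphi<f(\infty)$. Put $\Lambda(\beta)=f(|\beta|^2)-\varphi(\beta)$. Let $\gamma$ be a polygonal path in $\{\beta_p=0\}$ with $\gamma(0)=0$ and, for some $c>0$,*

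$$\Lambda(\gamma(\tau))\le-c\tau,\qquad0\le\tau\le1. \tag{2.8}$$

*Then for each $\eta>0$ there is a path $\Gamma$, descending for $\Lambda$, with $\Gamma(0)=0$ and $f(|\Gamma(1)|^2)>\varphi(\gamma(1))-\eta$.*

*Proof.* The function $\Lambda(\gamma(\tau))$ has a negative derivative at $0$. So does $\Lambda(\gamma(\tau)+\tau e_p)$, because $\partial\Lambda/\partial\beta_p$ vanishes at the origin. Take $\tau_0>0$ so small that the latter derivative is negative on $[0,\tau_0]$ and

$$\Lambda(\gamma(\tau_0))>-\eta,\qquad \Lambda(\gamma(\tau))\le\Lambda(\gamma(\tau_0))\quad\text{for }\tau\ge\tau_0 .$$

On $[0,\tau_0]$ put $\Gamma(\tau)=\gamma(\tau)+\tau e_p$. Then $\Lambda(\gamma(\tau_0))<\Lambda(\Gamma(\tau_0))<0$.

On $[\tau_0,1]$ let $\lambda(\tau)$ decrease linearly from $\Lambda(\Gamma(\tau_0))$ to a value that is still larger than $\Lambda(\gamma(\tau_0))$. Define $h(\tau)>0$ by

$$f\big(|\gamma(\tau)|^2+h(\tau)^2\big)=\varphi(\gamma(\tau))+\lambda(\tau).$$

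The right side lies strictly between $f(|\gamma(\tau)|^2)$ and $f(\infty)$. So $h$ is well defined and piecewise $C^1$, and $h(\tau_0)=\tau_0$. Put $\Gamma=\gamma+he_p$ on $[\tau_0,1]$. There $\Lambda\circ\Gamma=\lambda$, and $\lambda(1)>-\eta$. ∎

**Lemma 2.5.** *Assume A.1 to A.4 and $p\ge2$. Let $K$ be a probability distribution on affine functions $u$ that do not depend on $\beta_p$ and satisfy $u(0)\ge c_1$. Put $\varphi_i(\beta)=\int[1-\rho_i(u(\beta))]\,dK$. Suppose that*

(a) $\varphi_0(\beta)\le f_0(|\beta|^2)$ *for all* $\beta$;

(b) *there are $\theta>1$ and a polygonal path $\gamma$ in $\{\beta_p=0\}$, equal to $0$ exactly at $\tau=0$, such that $\varphi_1(\gamma(1))=1$ and $\varphi_1(\gamma(\tau))\ge\theta f_1(|\gamma(\tau)|^2)$ for all* $\tau$.

*Then every $B<B_1$ is stably exceeded.*

*Proof.* We first build a descending path. Fix a small $\eta>0$ with $(1-\eta)\theta>1+\eta$. By Lemma 2.1(a), choose $s<s_+$ so close to $s_+$ that

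$$f_{0,s}\ge(1-\eta/4)f_0,\qquad f_{1,s}\le(1+\eta)f_1,\qquad f_{1,s}(\infty)>1,$$

and that the number $m_0$ defined by $(1-\varepsilon)g_0(1/s)+\varepsilon(1-m_0)=b$ lies in $(0,\eta/3)$. Residuals are standardized by this $s$.

Take $u_0\in(c_0,c_1)$ and let $a=\gamma'(0)$. Let $H_0$ consist of:

- the measure $(1-\eta)K$ restricted to $|\xi|+u(0)\le R$;
- mass $m<\eta/3$ at $u(\beta)=u_0-a^\top\beta$;
- mass $m_0$ at $u\equiv0$;
- the remaining mass, which exceeds $\eta/3$, at $u\equiv c_1$.

The mass $\kappa_R$ removed by the restriction tends to $0$ as $R\to\infty$.

For $(1-\varepsilon)F+\varepsilon H_0$ we have $L=L(0)+\varepsilon\Lambda$, with $\Lambda$ as in Lemma 2.4. The function $\varphi$ is the sum of $m\chi(\beta)$, where $\chi(\beta)=\rho_1(u_0)-\rho_1(u_0-a^\top\beta)$, and a nonnegative function lying between $(1-\eta)\varphi_1-\kappa_R$ and $(1-\eta)\varphi_1$. In particular $\varphi\le1$.

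Since $\psi(u_0)>0$, there are $\tau_1,c'>0$ with $\chi(\gamma(\tau))\ge c'\tau$ on $[0,\tau_1]$. By (b), the function $f_{1,s}(|\gamma|^2)-(1-\eta)\varphi_1(\gamma)$ is nonpositive on $[0,1]$ and at most some $-c''<0$ on $[\tau_1,1]$. Also $f_{1,s}(|\gamma(\tau)|^2)\le C\tau^2$. Therefore

$$\Lambda(\gamma(\tau))\le\min(\kappa_R,C\tau^2)-mc'\tau\le\big(\sqrt{C\kappa_R}-mc'\big)\tau\quad\text{on }[0,\tau_1],$$

and $\Lambda(\gamma(\tau))\le-c''+\kappa_R+m$ on $[\tau_1,1]$.

Put $r_1=(u_0-c_0)/|a|$. Choose $m>0$ with $m<c''/2$ and $m\le\eta f_0(r_1^2)/4$. Then choose $R$ so large that (2.8) holds and $\kappa_R<\eta/3$. Lemma 2.4 gives a descending path $\Gamma$ from $0$ to a point $\beta^*$ with

$$f_1(|\beta^*|^2)\ge(1-3\eta)/(1+\eta).$$

For small $\eta$ this implies $|\beta^*|>B$.

Now apply Lemma 2.3. Take the mass of the $p$ new points with $u(0)=0$ from the atom $u\equiv0$, and that of the other new points from the atom $u\equiv c_1$. Call the result $H$. Take $\mu$ so small that $pN\mu/\varepsilon\le\eta f_0(r_0^2)/4$.

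We next check that the S-estimate under $G=(1-\varepsilon)F+\varepsilon H$ is $0$, with scale $s$. At $\beta=0$, $H$ gives mass $m_0$ to residual $0$, and all its other residuals exceed $c_0$ in absolute value. Hence $\int\rho_0(u(0))\,dG=b$. The atom of mass $m$ has $\rho_0(u(\beta))=1$ for $|\beta|\le r_1$. The new points other than the first $p$ have $\rho_0(u(\beta))=1$ for $|\beta|\le r_0$. Together with (a), this gives

$$\int\rho_0(u(\beta))\,dG-b\ \ge\ \varepsilon\Big[\big(1-\tfrac\eta4\big)-(1-\eta)-\tfrac\eta4-\tfrac\eta4\Big]f_0(|\beta|^2)=\frac{\varepsilon\eta}{4}f_0(|\beta|^2). \tag{2.9}$$

So $s(\beta)>s=s(0)$ for $\beta\ne0$. By Lemma 2.3, the iteration reaches the strict local minimum $\beta^*$ in $N$ steps.

Finally consider samples from $G$. Each function $\rho_0((y-x^\top\beta)/t)$ is a mixture of indicators of complements of slabs. By the Vapnik–Chervonenkis theorem, their sample means converge almost surely, uniformly in $\beta$ and $t>0$. With (2.9) and the strict monotonicity of $g_0$, it follows that the sample S-estimate and scale tend to $0$ and $s$. The sample versions of $L,\Psi,A$ converge locally uniformly in the coefficient and the scale. Hence the $N$-th sample iterate tends to $\beta^*$.

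Take a small closed ball around $\beta^*$. The frequencies of the atoms $u_{Nl}$ converge, so the argument for Lemma 2.3(ii) shows that the sample objective is eventually strictly convex on the ball. Its minimum over the boundary eventually exceeds its value at the $N$-th iterate. By Lemma 2.2, the later iterates remain in the ball and converge to its only stationary point. The ball can be taken arbitrarily small, so this limit tends to $\beta^*$. ∎

*Proof of Theorem 2.1.* (i) Since $\int\rho_0(y/s_+)\,dG\le b$, the S-scale satisfies $s\le s_+$. Put $a=\sqrt{1+|\beta^{(0)}|^2}/s$. The scale equation is

$$(1-\varepsilon)g_0(a)+\varepsilon\int\rho_0(u(\beta^{(0)}))\,dH=b .$$

The last integral lies in $[0,1]$. Therefore $a=\sqrt{1+q}/s_+$ for some $q\in[0,B_0^2]$, and the integral equals $1-f_0(q)$.

Let $L(\beta)\le L(\beta^{(0)})$. Using $\rho_1\le\rho_0$ and $s\le s_+$, we get

$$(1-\varepsilon)\,g_1\big(\sqrt{1+|\beta|^2}/s_+\big)\le(1-\varepsilon)g_1(a)+\varepsilon\big(1-f_0(q)\big),$$

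that is, $f_1(|\beta|^2)\le1-[f_0(q)-f_1(q)]$. By Lemma 2.1(b), the minimum of $f_0-f_1$ on $[0,B_0^2]$ is attained at an endpoint. So $f_1(|\beta|^2)\le\max(1,f_1(B_0^2))$, which means $|\beta|\le\max(B_1,B_0)$. By Lemma 2.2 this applies to every iterate. It also applies to the absolute minimum of $L$.

For the lower bound, take $0<d<B_0$ and let $H$ be the point mass at $(x,y)=(\lambda e_1,\lambda d)$. Then $s(de_1)<s_+$. On the other hand, $s(\beta)\ge s_+$ whenever $\lambda|d-\beta_1|\ge c_0s(\beta)$. Hence the outlier has standardized residual smaller than $c_0$ in absolute value at $\beta^{(0)}$.

Suppose this holds at $\beta^{(j)}$. The outlier then has weight at least $w(c_0)>0$. The first normal equation and the upper bound just proved give

$$\varepsilon\,w(c_0)\,\lambda^2\,|d-\beta^{(j+1)}_1|\le C,$$

with $C$ independent of $\lambda$ and $j$. The scale is bounded away from $0$, because $(1-\varepsilon)g_0(1/s)\le b$. So for large $\lambda$ the property holds at $\beta^{(j+1)}$ as well. All iterates therefore have norm at least $d-c_0s_+/\lambda$, and $B(\varepsilon,p)\ge B_0$.

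(ii) By (i) we may assume $B_1>B_0$. We construct a distribution $K$ that satisfies Lemma 2.5. It has a small continuous part, which lets the path leave the origin, and a chain of atoms, each of which pays for the move to the next.

The function $f_0-f_1$ vanishes at $0$ and is positive at $B_0^2$. By Lemma 2.1(b), $f_0>f_1$ on $(0,B_0^2]$ and $f_0'(0)>f_1'(0)$. Choose

$$f_1'(0)<\alpha<\alpha'<f_0'(0),\qquad f(q)=\min(\alpha'q,f_0(q)),$$

and let $f(Q)=1$. The function $f$ is concave, increasing, and linear near $0$. The ratio $f/f_1$ exceeds $1$ on $(0,Q]$, and so does its limit at $0$. Hence there is $\theta>1$ with

$$f\ge\theta^4f_1\ \text{ on }[0,Q],\qquad\alpha\ge\theta^3f_1'(0).$$

For $t>1/2$ define the positive continuous function

$$I(t)=2\int_0^\infty\big[1-\rho_1(2c_1(t-v))\big]v^{-3}\,dv .$$

Put $\kappa=\alpha/I(1)$, and take $\omega\in(0,1/4)$ such that $\kappa I(t)\le\alpha'$ for $|t-1|\le\omega$. For $\sigma>0$ put

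$$z=\tfrac12\sqrt{\sigma/\kappa},\qquad q_0=\sigma/\alpha',\qquad h=\sqrt{q_0}/\omega .$$

Fix $\sigma$ so small that $f$ is linear on $[0,q_0]$ and

$$f(q_0+q)-f(q_0)\ge f(q)/\theta\quad(0\le q\le Q),\qquad 1-\sigma\ge\theta f_1(\theta Q+h^2+z^2). \tag{2.10}$$

The first inequality can be met because $f$ is linear near $0$. The second can be met because $\theta f_1(\theta Q)\le\theta^2f_1(Q)\le\theta^{-2}$.

The continuous part of $K$ gives mass $2\kappa D\,dD$, for $0<D<2z$, to

$$u(\beta)=2c_1\big(1-\beta_1/h-\beta_2/D\big).$$

Its total mass is $\sigma=f(q_0)$. Let $\varphi^c$ be its contribution to $\varphi_1$, which also bounds its contribution to $\varphi_0$.

If $|\beta_1|\le\omega h$, then $\varphi^c=0$ for $\beta_2\le0$. For $\beta_2>0$, the substitution $v=\beta_2/D$ gives $\varphi^c\le\kappa\beta_2^2I(1-\beta_1/h)\le\alpha'\beta_2^2$. If $|\beta_1|>\omega h$, then $\varphi^c\le\sigma\le\alpha'\beta_1^2$. Thus everywhere

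$$\varphi^c(\beta)\le f\big(\min(q_0,\beta_1^2+\beta_2^2)\big). \tag{2.11}$$

The same substitution shows that $\varphi^c=\alpha\beta_2^2$ when $\beta_1=0$ and $0\le\beta_2\le z$.

For the atoms, take a partition $q_0<q_1<\dots<q_J=Q$ with mesh at most $(\theta-1)z^2$, and put $d_j=\sqrt{\theta(q_j-q_{j-1})}$. Give mass $f(q_j)-f(q_{j-1})$ to

$$u(\beta)=U\,(1-\beta_{j+2}/d_j),\qquad1\le j\le J,$$

where $U\ge c_1$ is so large that $\theta(1-c_0/U)^2\ge1$. Now $K$ has mass $1$. Put $p_0=J+3$ and let $p\ge p_0$.

We verify (a). The $j$-th atom contributes to $\varphi_0(\beta)$ only if $\beta_{j+2}^2\ge q_j-q_{j-1}$. With (2.11), this bounds $\varphi_0(\beta)$ by the integral of $f'$ over disjoint intervals of total length at most $|\beta|^2$. Since $f'$ is nonincreasing, $\varphi_0(\beta)\le f(|\beta|^2)\le f_0(|\beta|^2)$.

We verify (b). Let $\gamma$ first move $\beta_2$ from $0$ to $z$. Next it moves $\beta_{j+2}$ from $0$ to $d_j$, for $j=1,\dots,J$ in turn. Finally it moves $(\beta_1,\beta_2)$ from $(0,z)$ to $(h,0)$. At the end all residuals vanish, so $\varphi_1(\gamma(1))=1$.

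On the first side, $\varphi_1\ge\alpha|\beta|^2\ge\theta f_1(|\beta|^2)$. While $\beta_{j+2}$ moves, put $q=q_{j-1}-q_0$. By (2.10) and the concavity of $f_1$,

$$\varphi_1\ge\alpha z^2+f(q_0+q)-f(q_0)\ge\theta^3\big[f_1(z^2)+f_1(q)\big]\ge\theta^3f_1(z^2+q).$$

On that side $|\beta|^2\le z^2+\theta\big(q+(\theta-1)z^2\big)\le\theta^2(z^2+q)$, so $\varphi_1\ge\theta f_1(|\beta|^2)$. On the last side, $\varphi_1\ge1-\sigma$ and $|\beta|^2\le\theta Q+h^2+z^2$, and (2.10) gives the same inequality. Lemma 2.5 completes the proof. ∎

*Proof of Theorem 2.2.* By concavity and (2.4), $f_1(B_0^2)\le0.8$, so $B_1>B_0$. Also $B_*>B_0$, since $54/65>0.8$. Put $k(t)=(1-t^2)_+^3$. Then $1-\rho_1(c_1t)=k(t)$ and $1-\rho_0(c_1t)\le k(3t)$.

(i) Measure $\beta$ in units of $(9/8)^{1/2}B_0$. By concavity and (2.4), the value of $f_0$ at $\beta$ is then at least $\min(1,9|\beta|^2/8)$, and that of $f_1$ is at most $0.9|\beta|^2$.

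Let $K$ give mass $0.99$ to $c_1(1-\beta_1)$, and mass $2D\,dD$, for $0<D<0.1$, to $c_1(1-\beta_1-\beta_2/D)$. To apply Lemma 2.5 with $p\ge3$, we show that $\varphi_0\le9|\beta|^2/8$ everywhere, and that $\varphi_1\ge0.91|\beta|^2$ on a path from $(0,0)$ to $(1,0)$, where all residuals vanish. Write $t=1-\beta_1$.

Suppose $|\beta|\le0.1$, so that $t\ge0.9$. Only the continuous part contributes to $\varphi_0$, and only if $\beta_2>0$. In that case

$$\varphi_0\le2\beta_2^2\int_0^\infty k(3(t-v))\,v^{-3}dv\le\tfrac23\beta_2^2\int_{-1}^1k(u)\,(0.9-u/3)^{-3}du .$$

The even part of $(0.9-u/3)^{-3}$ is a power series in $u^2$ with positive coefficients, hence convex in $u^2$. Its values at $u=0$ and $u=1$ show that it is at most $1.38+1.65u^2$. Since $\int k=32/35$ and $\int u^2k=32/315$, we get $\varphi_0\le0.96\beta_2^2$.

If $|\beta|>0.1$ and $\beta_1\le2/3$, then $\varphi_0\le0.01\le|\beta|^2$. If $\beta_1\ge1$, then $\varphi_0\le1\le|\beta|^2$. In the remaining case $0<t<1/3$. Here $k(3t)\le e^{-27t^2}$ and $\beta_1^{-2}\le e^{3t}$, so

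$$\varphi_0/\beta_1^2\le e^{3t-27t^2}+0.0225\le e^{1/12}+0.0225<9/8 .$$

For the path, go from $(0,0)$ to $(0,0.05)$ and then to $(1,0)$. On the first side,

$$\varphi_1=2\beta_2^2\int_{10\beta_2}^2(2-v)^3dv=\tfrac12\beta_2^2(2-10\beta_2)^4\ge2.53\,\beta_2^2 .$$

On the second side $\beta=(v,\,0.05(1-v))$, and each residual is $1-v$ times its value at the corner. Hence

$$\varphi_1\ge0.0063+0.99\,v^3(2-v)^3,\qquad|\beta|^2\le v^2+0.0025 .$$

It suffices to show that $0.91v^2-0.99v^3(2-v)^3\le0.004$. For $0.2\le v\le1$ this holds because $v(2-v)^3\ge1$. For $v\le0.2$ the left side is at most $0.91v^2-5.77v^3$, which is less than $0.0034$.

(ii) Return to the original units. Let $M$ be the measure with density $5/8$ on $(0,1)$ and an atom of mass $125/216$ at $\sqrt{5/3}$. Put $T(t)=\int k(t/a)\,dM(a)$. Direct integration gives

$$T(t)=\tfrac{65}{54}-2t+\tfrac56t^2,\qquad0\le t\le1 .$$

The function $T$ is nonincreasing on $[0,\infty)$ and vanishes beyond $\sqrt{5/3}$.

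Put $t=1-\beta_1/B_*$. Let $H$ be the distribution of the residual $c_1t/a$, standardized by $s_+$, when $a$ has distribution $(54/65)M$. For a small $a_0>0$, move the mass with $a<a_0$ to $u\equiv c_1$.

We have $\int[1-\rho_0(u(\beta))]\,dH\le(54/65)T(3|t|)$. This bound is at most $1-2t$ for $0\le t\le1/3$, at most $2/65$ for $1/3\le t\le1/2$, and zero for $t\ge1/2$. In all cases it is at most $\min(1,\beta_1^2/B_*^2)\le f_0(|\beta|^2)$. So the S-scale is $s_+$.

For $t>a_0$,

$$\frac1\varepsilon\frac{\partial L}{\partial\beta_1}=2\beta_1f_1'(|\beta|^2)+\frac{54}{65B_*}T'(t).$$

If $t\le1$, then $T'(t)<-2(1-t)=-2\beta_1/B_*$, and the sum is negative by the definition of $B_*$. If $t>1$, the first term is negative and the second is nonpositive. Every root therefore has $\beta_1\ge(1-a_0)B_*$. ∎

*Proof of Theorem 2.3.* By Lemma 2.2, all iterates satisfy $f_{1,s}(|\beta^{(j)}|^2)\le1$.

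Conversely, let $0<\lambda<\min(1,f_{1,s}(\infty))$. Choose $m<1$ and $u_0\in(0,c_1)$ with $m\rho_1(u_0)=\lambda$. Let $H$ give mass $m$ to $u_0(1-\beta_1/d)$ and the rest to a constant residual. Then $L=L(0)+\varepsilon\Lambda$ with

$$\varphi(\beta)=m\big[\rho_1(u_0)-\rho_1(u_0(1-\beta_1/d))\big].$$

On $\gamma(\tau)=\tau de_1$ we have $\varphi\ge c\tau$, with $c>0$ independent of $d$, and $f_{1,s}\le f_{1,s}'(0)d^2\tau^2$. So (2.8) holds for small $d$. Apply Lemmas 2.4 and 2.3, taking the new masses from the constant residual. The iteration then stops at a point where $f_{1,s}(|\beta|^2)>\lambda-\eta$, with $\eta>0$ arbitrary. ∎

*Proof of Theorem 2.4.* Standardize residuals by $s_+$ and put $e=\beta^*/|\beta^*|$. Choose $u_2\in(c_0,c_1)$ near which $\psi'$ is continuous and negative. For $1\le j\le J$, let $H$ give mass $\kappa/\lambda_j^2$ to

$$u(\beta)=u_2-\lambda_je^\top\beta,\qquad\lambda_j=\lambda\Big(\frac{u_2+c_0}{u_2-c_0}\Big)^j .$$

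Put the remaining mass at $u\equiv2c_1$. The Newton–Raphson step from $0$ is

$$\frac{\kappa\,\psi(u_2)\sum_j\lambda_j^{-1}}{2f_1'(0)-J\kappa|\psi'(u_2)|}\;e .$$

For any $J$ and $\lambda$, it equals $\beta^*$ for some $\kappa$ between $0$ and $\kappa_J=2f_1'(0)/(J|\psi'(u_2)|)$.

The $J$ slabs $\{|u(\beta)|<c_0\}$ are disjoint. On the $j$-th slab, $\int[1-\rho_0(u(\beta))]\,dH\le\kappa_J/\lambda_j^2$. For large $\lambda$, concavity gives $f_0(|\beta|^2)\ge f_0(1)(u_2-c_0)^2/\lambda_j^2$ on that slab. Choose $J$ so large that the first bound is at most half the second. Then choose $\lambda$ so large that the $J$ atoms have total mass below $1/2$ and satisfy $|u(\beta^*)|>c_1$.

Now $\Psi(\beta^*)=-2\varepsilon f_1'(|\beta^*|^2)\beta^*\ne0$. Move a small mass from $u\equiv2c_1$ to $p$ points of the form $u_{Nl}$ in (2.7), with $\beta^{(N)}=\beta^*$ and $a_{Nl}^\top\beta^*\ne0$. For small $\mu$ they make $\beta^*$ a root with positive definite Hessian, and their residuals exceed $c_1$ in absolute value on a fixed neighborhood of $0$. The first step is therefore unchanged. Moreover $\int[1-\rho_0(u(\beta))]\,dH<f_0(|\beta|^2)$ still holds for $\beta\ne0$, so the S-estimate is $0$ with scale $s_+$. ∎
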